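# The Sample Complexity of Recurrent Threshold Networks with Bit Flips or Dropout: Tight Bounds for Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recurrent networks of linear threshold units with $w$ unrestricted real weights that classify sequences of length $T$. At every step, the output of each unit is flipped (or dropped) independently with probability $p$. The classical counting argument bounds the sample complexity of these networks by $O(w^2+w\log T)$, whatever the noise rate. We prove a bound of $O(w\log(wT)/p)$ and a matching lower bound: for $p\le 1/8$ and $w^4\le T\le \exp(w^{c})$, the sample complexity of the worst architecture is
$$\Theta\big(w\min\{w,\ (\log T)/p\}\big).$$
Thus a constant noise rate removes the quadratic dependence on $w$, while rates below $(\log T)/w$ do not help at all. The upper bound rests on an inequality for subset sums: if a fraction $\rho$ of the subsets of a list of numbers have the same sum, then the list has at most $\rho^{-O(1)}$ distinct subset sums.

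## 1 Introduction

Recurrent networks of threshold units are the oldest model of neural computation (McCulloch and Pitts, 1943), and the same units appear in networks with binary activations (Hubara et al., 2016). Such a network keeps one bit per unit. At each step it reads one element of a sequence, and every unit compares a weighted sum of the current bits and inputs with a threshold. Two kinds of noise are natural here. In the model of von Neumann (1956), a unit reports the wrong bit with probability $p$. Under dropout (Srivastava et al., 2014), it reports zero with probability $p$.

Consider an architecture with $w$ weights and sequences of length $T$. Without noise, Koiran and Sontag (1998) bounded its VC dimension by
$$O\big(\min\{wT\log(wT),\ w^2+w\log(wT)\}\big).$$
For long sequences this is quadratic in $w$, whereas feedforward threshold networks have VC dimension $O(w\log w)$ (Baum and Haussler, 1989). The quadratic term arises because a recurrent network may present any of $2^d$ patterns to a unit with $d$ incoming connections, and there are $2^{\Theta(d^2)}$ threshold functions on these patterns.

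Noise is known to reduce capacity in related settings. Maass and Orponen (1998) obtained bounds that are independent of $T$ but grow with the size of the state space, which is exponential in the number of units. Fathollah Pour and Ashtiani (2023) proved a bound of $\widetilde O(w\log(T/\sigma))$ for sigmoid networks whose inputs and activations receive Gaussian noise of scale $\sigma$. Their argument uses the smooth density that Gaussian noise gives to every weighted sum. Under bit flips or dropout a weighted sum remains discrete, and an arbitrarily small change of a weight can change the output of a unit with constant probability. To our knowledge, it has been open whether these kinds of noise remove the quadratic term, and how much noise is needed to do so.

We answer both questions.

**Theorem 1 (Informal version of Theorem 8).** *Every recurrent threshold architecture with $w$ weights and noise rate $p$ can be PAC learned from $O(w\log(wT)/p)$ sequences of length $T$.*

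There are two difficulties. First, the state of the network depends on its weights, so we must approximate each unit around all $2^d$ patterns at once. Second, the external input moves the threshold of the unit, so we must bound the number of threshold positions that the noisy unit can tell apart. This leads to a question raised by Nederlof et al. (2021): if a fraction $2^{-\epsilon d}$ of the subsets of $d$ numbers have the same sum, how many distinct subset sums can there be? Jain, Sah and Sawhney (2021) proved the bound $2^{O(\sqrt\epsilon\, d)}$ and conjectured that the exponent is linear in $\epsilon$. We prove the bound $2^{O(\epsilon d)}$, together with its analogue for biased subsets (Theorem 12).

In view of the $\log(1/\sigma)$ dependence for Gaussian noise, one might expect that the factor $1/p$ can be improved, or at least separated from $\log T$. Neither is possible.

**Theorem 2 (Informal version of Theorem 6).** *For $w^4\le T\le\exp(w^c)$, some architecture with $w$ weights requires $\Omega(w\min\{w,(\log T)/p\})$ sequences.*

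Section 2 defines the model. Sections 3 and 4 state the lower and upper bounds, and Sections 5 to 7 explain the steps of the upper bound. Section 8 lists the remaining questions and Section 9 covers further related work. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\operatorname{sgn}(v)=1$ for $v\ge0$ and $-1$ otherwise. The letters $C,c,C_0,c_0,\dots$ denote positive absolute constants, and $C$ may change from line to line. Entropy $H$ and mutual information $I$ are measured in nats.

An $\eta$-cover of a set with respect to a pseudometric is a subset that contains a point within distance $\eta$ of every element. For a real-valued class $\mathcal F$, let $N_\infty(\alpha,\mathcal F,m)$ be the maximum, over all sets of $m$ inputs, of the size of a smallest $\alpha$-cover of $\mathcal F$ in the maximum distance on those inputs.

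### 2.2 Noisy recurrent threshold networks

We treat the two kinds of noise together.

**Definition 3 (Bit Flips and Dropout).** Fix $p\in(0,1/2]$ and $\omega\in\{-1,0\}$. For $h\in\{-1,1\}^d$, let $\nu_p(h)$ be the law of $(h_1\xi_1,\dots,h_d\xi_d)$, where the $\xi_i$ are independent, $\xi_i=\omega$ with probability $p$, and $\xi_i=1$ otherwise. We say that coordinate $i$ is *hit* if $\xi_i=\omega$. The choice $\omega=-1$ gives bit flips and $\omega=0$ gives dropout.

All our results hold for both values of $\omega$.

**Definition 4 (Noisy Recurrent Threshold Networks).** An architecture $\mathcal A$ has $N$ units. Unit $i$ reads a specified set of $d_i$ units and a specified set of $s_i$ input coordinates. Its parameters are $\theta_i=(a_i,b_i)\in\mathbb R^{d_i}\times\mathbb R^{s_i+1}$, and it computes
$$\phi_{\theta_i}(x,u)=\operatorname{sgn}\big(a_i\cdot x+b_i\cdot(u,1)\big),$$
where $x$ and $u$ are restricted to the coordinates that it reads. The number of weights is $w=\sum_i(d_i+s_i+1)$.

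On a sequence $U=(u^{(1)},\dots,u^{(T)})$ of real vectors, the network starts from $h^{(0)}=(-1,\dots,-1)$ and evolves by
$$x^{(t)}\sim\nu_p(h^{(t)}),\qquad h_i^{(t+1)}=\phi_{\theta_i}(x^{(t)},u^{(t+1)}),$$
with fresh noise at every step. We call $h_i^{(t)}$ the *value* of unit $i$ and $x_i^{(t)}$ its *output*. The network computes $f_\theta(U)=\mathbb E[x_N^{(T)}]$. The class of all these functions is $\mathcal F(\mathcal A,T,p)$.

The weights and inputs may have any magnitude, and the inputs are not perturbed. A recurrent block with $L$ consecutive layers fits this definition if each input is held for $L$ steps. Since $L\le w$, this changes our upper bound only by a constant factor.

### 2.3 PAC learning with ramp loss

Fix a margin $\gamma\in(0,1/2]$. The ramp loss of $f$ on an example $(U,y)$ with $y\in\{-1,1\}$ is
$$\ell_\gamma(f,U,y)=\min\{1,\max\{0,1-yf(U)/\gamma\}\}.$$

**Definition 5 (Sample Complexity).** We denote by $m_{\mathcal F}(\epsilon,\delta)$ the least $m$ for which some learner has the following guarantee. For every distribution $\mathcal D$, given $m$ independent examples from $\mathcal D$, it returns with probability at least $1-\delta$ a function $\hat f$ satisfying
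$$\mathbb E_{\mathcal D}\,\ell_\gamma(\hat f,U,y)\le\inf_{f\in\mathcal F}\mathbb E_{\mathcal D}\,\ell_\gamma(f,U,y)+\epsilon.$$
The function $\hat f$ need not belong to $\mathcal F$.

## 3 A lower bound for noisy recurrent threshold networks

**Theorem 6 (Sample Complexity Lower Bound).** *There are constants $c>0$ and $w_0$ with the following property. For every $w\ge w_0$, $0<p\le1/8$ and $w^4\le T\le\exp(w^c)$, there is an architecture $\mathcal A$ with at most $w$ weights such that, for all $\epsilon,\delta\in(0,1/64)$,*
$$m_{\mathcal F(\mathcal A,T,p)}(\epsilon,\delta)\ge c\,\frac{w\min\{w,(\ln T)/p\}+\ln(1/\delta)}{\epsilon^2}.$$

The theorem follows from the existence of a large set that is shattered with constant margin.

**Lemma 7 (Shattering with a Margin).** *Under the assumptions of Theorem 6, there are an architecture $\mathcal A$ with at most $w$ weights and a set $\mathcal S$ of $\Omega(w\min\{w,(\ln T)/p\})$ sequences of Boolean vectors with the following property. For every $y:\mathcal S\to\{-1,1\}$, some $f\in\mathcal F(\mathcal A,T,p)$ satisfies $y(U)f(U)\ge1/2$ for all $U\in\mathcal S$.*

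The construction stores $r$ labels in the digits of each of $\Theta(w)$ weights. It recovers them one at a time by comparing a weight with the contents of an $r$-bit memory. A comparison is informative when none of the relevant memory outputs is hit, which has probability at least $(1-p)^r$. For $r$ of order $(\log T)/p$, this is a small negative power of $T$, so there is enough time to detect the signal by averaging. The remaining task is to protect the memory during all this time using only $O(w)$ weights. The proofs are in Appendix B.

## 4 PAC learning noisy recurrent threshold networks

**Theorem 8 (Main Result).** *Let $\mathcal A$ be any architecture with $w$ weights, let $T\ge1$ and $0<p\le1/2$, and put*
$$D=w\min\Big\{w+\ln T,\ \frac{\ln(2wT)}{p}\Big\}.$$
*Then for all $\epsilon,\delta\in(0,1)$,*
$$m_{\mathcal F(\mathcal A,T,p)}(\epsilon,\delta)\le C\,\frac{D/\gamma^2+\ln(2/\delta)}{\epsilon^2}.$$
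*Any learner that minimizes the empirical ramp loss to within $\epsilon/2$ attains this bound.*

The two theorems match in all of $w,T,p,\epsilon$ and $\delta$.

**Corollary 9 (Tight Sample Complexity).** *For fixed $\gamma$ and parameters as in Theorem 6, the largest sample complexity of an architecture with at most $w$ weights is*
$$\Theta\Big(\frac{w\min\{w,(\ln T)/p\}+\ln(1/\delta)}{\epsilon^2}\Big).$$

For example, suppose that $T$ is polynomial in $w$. At a constant noise rate the complexity is $\Theta(w\log w)$, the same order as the bound for feedforward networks. As $p$ decreases it grows in proportion to $1/p$, until it reaches $\Theta(w^2)$ at $p\approx(\log w)/w$. The next three sections describe the proof of Theorem 8.

## 5 Covers for noisy units

We compare two units by their probability of disagreement after the worst possible previous state.

**Definition 10 (Distance Between Units).** For a finite set $\mathcal U$ of input vectors and two parameter vectors $\theta,\theta'$ of the same unit, let
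$$\Delta_{\mathcal U}(\theta,\theta')=\max_{h\in\{-1,1\}^d}\ \max_{u\in\mathcal U}\ \Pr_{x\sim\nu_p(h)}\big[\phi_\theta(x,u)\ne\phi_{\theta'}(x,u)\big].$$

Errors in this distance add up over time.

**Lemma 11 (From Units to Networks).** *Suppose that $\Delta_{\mathcal U}(\theta_i,\theta_i')\le\eta$ for every unit $i$. Then $|f_\theta(U)-f_{\theta'}(U)|\le2wT\eta$ for every $U\in\mathcal U^T$.*

It is therefore enough to cover each unit once, at accuracy of order $1/(wT)$. Lemma 11 is a coupling version of the reduction of Fathollah Pour and Ashtiani (2023) from a recurrent model to a total variation cover of a single step. To make use of it, we need a cover whose logarithmic size grows only like $\log(1/\eta)$.

## 6 Concentration versus the number of signed sums

For $a\in\mathbb Z^d$, let
$$R(a)=\{a\cdot x:x\in\{-1,1\}^d\},\qquad \rho_p(a)=\max_{h,v}\Pr_{x\sim\nu_p(h)}[a\cdot x=v].$$
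The next theorem says that one likely value, around one state, limits the number of values over the whole cube.

**Theorem 12 (Few Sums from One Likely Sum).** *There is a constant $C_0$ such that, for every $d$, $a\in\mathbb Z^d$ and $p\in(0,1/2]$,*
$$|R(a)|\le\rho_p(a)^{-C_0/p}.$$

The exponent has the right order: for $a_i=2^i$ we have $|R(a)|=2^d$ and $\rho_p(a)=(1-p)^d$. The case $p=1/2$ is the subset-sum bound announced in the introduction. The theorem extends to real $a$ by applying a $\mathbb Q$-linear map into $\mathbb Q$ that is injective on the finitely many sums involved, and then clearing denominators.

The proof passes through the entropy of $S=a\cdot\sigma$, where $\sigma$ is uniform on $\{-1,1\}^d$. Theorem 12 is the combination of the following two lemmas.

**Lemma 13 (From Entropy to Range).** $\ln|R(a)|\le6H(S)$.

**Lemma 14 (From Concentration to Entropy).** $H(S)\le (C/p)\ln(1/\rho_p(a))$.

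For Lemma 13, we keep each term of a signed sum with probability $q$ and ask how much the partial sum reveals about the signs. When $q$ doubles, the gain in information is controlled by the gain in conditional entropy, and these gains telescope. For Lemma 14, we compare $S$ with a sum whose coefficients are discrete Gaussians, and apply an inequality of Regev and Stephens-Davidowitz (2017).

We use Theorem 12 in the following form. Given $a\in\mathbb R^d$, call a closed interval $J$ (possibly a single point) *$\eta$-heavy* if $\Pr_{x\sim\nu_p(h)}[a\cdot x\in J]>\eta$ for some $h$.

**Corollary 15 (Few Heavy Intervals).** *For $d\ge1$, $a\in\mathbb R^d$ and $\eta\in(0,1)$, a family of pairwise disjoint $\eta$-heavy intervals has at most $2\big((2d+1)/\eta\big)^{2C_0/p}$ members.*

Different intervals may be heavy for different states, and their lengths are arbitrary. The proofs for this section are in Appendix D.

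## 7 Bounding the covering number of threshold networks

**Theorem 16 (A Cover for One Unit).** *Consider a unit that reads $d$ units and $s$ input coordinates. For every nonempty finite $\mathcal U$ and $\eta\in(0,1)$, its parameter space has an $\eta$-cover with respect to $\Delta_{\mathcal U}$ whose size $K$ satisfies*
$$\ln K\le C(d+s+1)\Big(\min\Big\{d,\ \frac1p\ln\frac{d+2}{\eta}\Big\}+\ln(2|\mathcal U|)\Big).$$

The proof first moves the recurrent weights into one of a small number of subspaces of dimension about $\ln(1/\eta)/p$. Within such a subspace, we can afford to specify how the weighted sum orders all possible patterns. Corollary 15 then provides a short list of landmarks in this order, with little probability between consecutive landmarks. Finally, we record only the position of each threshold among the landmarks.

Together with Lemma 11, this gives a cover of the network.

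**Theorem 17 (A Cover for the Network).** *For $\alpha\in(0,1]$ and $m\ge1$,*
$$\ln N_\infty(\alpha,\mathcal F(\mathcal A,T,p),m)\le Cw\Big(\min\Big\{w,\ \frac1p\ln\frac{2wT}{\alpha}\Big\}+\ln(2mT)\Big).$$

Theorem 8 follows by bounding the fat-shattering dimension and chaining; see Appendix C.

## 8 Conclusion and future work

We determined the worst-case sample complexity of recurrent threshold networks under bit flips and dropout, up to constants, for lengths between $w^4$ and $\exp(w^c)$ and all noise rates up to $1/8$. In this range a network can use about $\min\{w,(\log T)/p\}$ bits of each weight, and no more.

The upper bound holds for all lengths, but we do not claim that it is tight outside this range. The lower bound uses $\Theta(w)$ noiseless input coordinates, and the answer for scalar or noisy inputs may be smaller. We have also not tried to find the best constant in Theorem 12.

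## 9 More on related work

Representing a threshold function exactly can require integer weights of size $2^{\Omega(d\log d)}$ (Håstad, 1994). Servedio (2007) and De et al. (2014) showed that much smaller weights suffice for approximation under the uniform distribution. Those results concern one distribution and one threshold, while Theorem 16 handles all the distributions $\nu_p(h)$ and all the thresholds induced by $\mathcal U$. Its first step uses a maximal dissociated set, a standard tool of inverse Littlewood–Offord theory (Tao and Vu, 2009). The proof of Lemma 13 adapts the entropic Ruzsa triangle inequality (see Tao, 2010) to dependent variables.

Autoregressive generation is another setting in which one function is applied repeatedly (Joshi et al., 2025; Hanneke et al., 2026). Doron-Arad et al. (2026a) obtain quadratic end-to-end rates for logistic generators. In that model, unlike ours, large weights can suppress the randomness.

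Reading labels from the digits of a weight is a classical technique (Koiran and Sontag, 1998; Bartlett et al., 1998). Doron-Arad et al. (2026b) carry it out by successive comparisons for noiseless autoregressive threshold functions. Our lower bound combines it with the bundles of von Neumann (1956) and with periodic error correction of a memory, an idea that goes back to Taylor (1968).

## A Miscellaneous facts

**Lemma 18 (Sign Patterns).** *A list of $n$ linear forms on a $k$-dimensional real vector space takes at most $(2n+1)^k$ sign patterns in $\{-,0,+\}^n$.*

*Proof.* Let $F(n,k)$ be the maximum number of patterns. A new nonzero form splits only the cells that meet its kernel, and splits each into at most three. Hence $F(n,k)\le F(n-1,k)+2F(n-1,k-1)$. The claim follows by induction from $F(0,k)=F(n,0)=1$. ∎

**Lemma 19 (Two Entropy Inequalities).** *Let all random variables take finitely many values.*

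1. *If $Y_0$ is a function of $Y_1$ and also a function of $Y_2$, then $H(Y_0)\le H(Y_1)-H(Y_1\mid Y_2)$.*
2. *Let $B=(B_1,\dots,B_d)$ have independent coordinates and let $V$ be a function of $B$. Let $J\subseteq[d]$ be independent of $B$ and contain each index with probability $\beta$. Then $I(V;J,B_J)\le\beta H(V)$.*

*Proof.* For the first claim, $H(Y_0)=I(Y_0;Y_0)\le I(Y_1;Y_2)$ by data processing.

The second is a form of Shearer's inequality. For $i\notin K$, independence gives $I(V;B_i\mid B_K)=H(B_i)-H(B_i\mid V,B_K)$, which increases with $K$. By the chain rule,
$$I(V;J,B_J)\le\mathbb E_J\sum_{i\in J}I(V;B_i\mid B_1,\dots,B_{i-1})=\beta I(V;B)=\beta H(V).\qquad∎$$

A set of inputs is $\alpha$-shattered by $\mathcal F$ if one can assign a level to each input so that every pattern of being at least $\alpha$ above or at least $\alpha$ below the levels is realized in $\mathcal F$. The largest size of such a set is $\operatorname{fat}_\alpha(\mathcal F)$.

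**Theorem 20 (Mendelson and Vershynin, 2003).** *If the functions of $\mathcal F$ take values in $[-1,1]$, then for every probability measure $\mu$ and $\alpha\in(0,1)$, the class has an $\alpha$-cover in $L_2(\mu)$ of size at most $(2/\alpha)^{C\operatorname{fat}_{c\alpha}(\mathcal F)}$.*

**Theorem 21 (Anthony and Bartlett, 1999, Theorem 5.2).** *For $\epsilon,\delta\in(0,1/64)$, agnostic learning of the class of all Boolean functions on $n\ge1$ points with the 0-1 loss requires $\Omega((n+\ln(1/\delta))/\epsilon^2)$ examples.*

**Theorem 22 (BCH Syndromes; see Dodis et al., 2008).** *For $1\le F<w/2$, there is a map $\operatorname{syn}$ from subsets of $[w]$ to strings of $O(F\log w)$ bits such that $\operatorname{syn}(A\triangle B)=\operatorname{syn}(A)\oplus\operatorname{syn}(B)$. In time polynomial in $F$ and $\log w$, one can compute $\operatorname{syn}(\{k\})$ from $k$, and recover any set of size at most $F$ from its syndrome.*

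## B Proof of lower bound

### B.1 Proof of Lemma 7

Set
$$\tau=\ln T,\qquad n=\lfloor w/8\rfloor,\qquad r=\lfloor c_0\min\{w,\tau/p\}\rfloor,\qquad \kappa=1-(1-\omega)p\ge\tfrac34,$$
where $c_0\le1/20$ is a small constant. We choose $c_0$ first, then $c$ small enough, and then $w_0$ large enough. Note that $4\ln w\le\tau\le w^c$.

The set $\mathcal S$ has one sequence $U_{i,j^*}$ for each $(i,j^*)\in[n]\times[r]$. Given labels $y_{i,j}\in\{-1,1\}$, let
$$\lambda_i=\sum_{l=1}^r8^{-l}y_{i,l}.$$
The numbers $\lambda_i$ will be the only weights that depend on the labels.

**Gates.** A *gate* of size $\ell$ consists of $\ell$ units with identical connections and weights. These units always have the same value, which we call the value of the gate. The gate is *faulty* at a given time if at least $\ell/4$ of its units are hit. If it is not faulty, the average of its outputs has the sign of its value and magnitude greater than $1/2$.

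A gate copies or negates another gate by taking the sign of that gate's average or of its negative. A gate can also take the sign of a sum of three terms, each of which is an average, an input bit converted to $\pm1$, or a constant $\pm1$. This gives the majority of the three values whenever two terms that agree come from non-faulty gates, inputs or constants. In particular, we have AND, OR and NOT gates.

Faults are determined by the noise alone, and are independent across gates and times. By the Chernoff bound, a fault has probability at most
$$\exp\big(-\ell\,\mathrm{KL}(\tfrac14\,\|\,p)\big)\le p^{c_1\ell}\qquad\text{for all }p\le1/8.$$
We use two sizes of gates.

- *Small* gates have size $\ell_1=\lceil10\ln w/(c_1\ln(1/p))\rceil$ and fault probability at most $w^{-10}$.
- *Large* gates have size $\ell_2=\lceil3\tau/c_1\rceil$ and fault probability at most $T^{-3}$.

**The architecture.** The network has three parts and an output unit.

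*The controller* is a sequential Boolean circuit made of large gates. It works without error as long as no large gate is faulty. It receives each signal from the other parts through a large gate that copies that signal. The procedure below uses $O(\tau^2)$ bits of storage and operations computable in time polynomial in $\tau$. It can therefore be implemented with $\tau^{O(1)}$ gates and $\tau^{O(1)}$ steps per operation. Its schedule is fixed in advance, and the input supplies all timing signals.

*The memory* is a ring of small gates $g_1,\dots,g_r$. Gate $g_{k+1}$ copies $g_k$. Gate $g_1$ takes the majority of $g_r$ and two controller gates, so it copies $g_r$ when these two differ and takes their common value otherwise. The ring thus carries $r$ *cells*, each advancing one position per step. Cell $k$ is in $g_k$ at times divisible by $r$. The controller can read a cell as it passes $g_r$ and overwrite it as it enters $g_1$. A fault of a small gate can corrupt only the content or the reading of the cell that it currently holds.

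*The tester* has $r$ single units that copy $g_1,\dots,g_r$. Call their outputs $x_1,\dots,x_r$. Two further single units compute
$$C_\pm=\operatorname{sgn}\Big(\lambda_i-\sum_{l=1}^r8^{-l}x_l\pm\tfrac12\,8^{-j}\Big).$$
Here $i\in[n]$ and $j\in[r]$ are given in the input by one-hot vectors, so each of these two units has $n+2r+1$ weights.

If $x_l=y_{i,l}$ for all $l\le j$, then $|\lambda_i-\sum_l8^{-l}x_l|\le\frac27\,8^{-j}$. If the first disagreement is at some $l\le j$, the same quantity is at least $\frac57\,8^{-l}$. Consequently
$$\tfrac12(C_+-C_-)=\mathbf 1[x_l=y_{i,l}\text{ for all }l\le j].\tag{B.1}$$
The controller receives the signs $\widetilde C_\pm$ of the outputs of these two units. Given $C_\pm$, the mean of $\widetilde C_\pm$ is $(1-2p)C_\pm$ under bit flips and $(1-p)C_\pm+p$ under dropout. In both cases, the conditional mean of $\frac12(\widetilde C_+-\widetilde C_-)$ is $\kappa$ times (B.1).

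The total number of weights is at most $2n+Cr\ell_1^2+\tau^{O(1)}$. If $p\le w^{-1/2}$, then $\ell_1=O(1)$ and $r\le c_0w$. Otherwise, $\ell_1=O(\ln w)$ and $r\le\tau\sqrt w$. Our choice of constants makes the total at most $w$ in both cases.

**The procedure.** There are $r$ phases, each with $M=\lceil200\,T^{1/5}\ln w\rceil$ rounds. Phase $j$ produces an estimate $\hat y_j$ of $y_{i,j}$. During this phase, the word that the memory should hold is
$$v=(\hat y_1,\dots,\hat y_{j-1},-1,\dots,-1).$$
Identify a word with the set of its positive coordinates, and apply Theorem 22 with $F=\lceil\tau\rceil+1$. The controller stores $\operatorname{syn}(v)$ and $\operatorname{syn}(z)$, where $z$ is the word that it wrote in the previous round. Initially $v$, $z$ and the memory all equal $(-1,\dots,-1)$. A round has three steps.

1. Recover $E=\{k:z_k\ne v_k\}$ from $\operatorname{syn}(z)\oplus\operatorname{syn}(v)$.
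2. For $k=1,\dots,r$, read cell $k$, negate the bit if $k\in E$, and write the result back. The written bits form the new word $z$, whose syndrome is accumulated along the way.
3. Wait for a time divisible by $r$, let the memory contents pass through the tester, and add $\frac12(\widetilde C_+-\widetilde C_-)$ to a counter.

Put $\mu_j=\kappa(1-p)^j$. At the end of the phase, the controller sets $\hat y_j=-1$ if the counter is at least $M\mu_j/2$, and $\hat y_j=1$ otherwise. It then updates $\operatorname{syn}(v)$ and resets the counter. It keeps $\hat y_{j^*}$ until time $T$, and the output unit copies this bit.

The sequence $U_{i,j^*}$ carries the timing signals, the one-hot vectors of $i$ and of the current phase $j$, and the binary expansions of $j^*$ and $\lceil M\mu_j/2\rceil$. It does not depend on the labels.

Reading and rewriting one cell takes at most $2r+\tau^{O(1)}\le w$ steps, so we can give every round exactly $w^2$ steps. The whole procedure takes $rMw^2\le CT^{3/4+1/5}\ln T\le T/2$ steps.

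**Analysis of the memory.** Call a round *clean* if no small gate is faulty during it or during the preceding round, if there is one. Two consecutive rounds contain at most $w^3$ pairs of a small gate and a time. So a round fails to be clean with probability at most $w^{-7}$. Moreover, two given consecutive rounds contain more than $\tau$ small faults with probability at most $w^{-7\tau}\le T^{-7}$.

Let $\mathcal E$ be the event that

- no large gate is ever faulty;
- any two consecutive rounds contain at most $\tau$ small faults;
- every phase has at most $M/8$ rounds that are not clean.

By a union bound, with Markov's inequality for the third condition,
$$\Pr[\mathcal E^c]\le w(T+1)T^{-3}+T^{-6}+8rw^{-7}\le1/16.$$

Assume $\mathcal E$. Suppose that step 1 of a round recovers $E$ correctly. Then the new bit $z_k$ differs from $v_k$ only if the bit read from cell $k$ differs from the bit last written there. This requires a small fault on that cell in the current or the preceding round. Hence the new $z$ differs from $v$ in at most $\tau$ places. Since $v$ changes in at most one place between rounds, the next recovery is also correct. By induction, all recoveries are correct. In a clean round, the $r$ copying units of the tester therefore have values $v_1,\dots,v_r$ in step 3.

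**Analysis of the tests.** Condition on the noise in all gates, assuming $\mathcal E$. Condition also on the noise in the tester before phase $j$, assuming that the earlier estimates are correct. Within a phase the writes do not depend on the counter, so the evolution of the memory in phase $j$ is now fixed. The $M$ increments of the counter depend on disjoint sets of noise variables. They are therefore independent, and they lie in $[-1,1]$.

By (B.1), every increment has mean in $[0,\mu_j]$. In a clean round, the mean equals $\mu_j$ if $y_{i,j}=-1$, and is at most $\kappa p(1-p)^{j-1}\le\mu_j/7$ if $y_{i,j}=1$. The expected value of the counter is thus at least $\frac78M\mu_j$ in the first case and at most $(\frac17+\frac18)M\mu_j$ in the second. In both cases it lies on the correct side of $M\mu_j/2$, at distance at least $M\mu_j/5$.

Since $pr\le\tau/20$, we have $\mu_j\ge\frac34e^{-2pr}\ge\frac34T^{-1/10}$. By Hoeffding's inequality, phase $j$ errs with probability at most
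$$\exp(-M\mu_j^2/50)\le w^{-2}.$$
It follows that the output unit has value $y_{i,j^*}$ at time $T$ with probability at least $1-1/16-rw^{-2}\ge7/8$. Its own noise multiplies the expectation by $\kappa$, so
$$y_{i,j^*}f(U_{i,j^*})\ge\tfrac34\kappa\ge\tfrac12.$$
As $|\mathcal S|=nr$, the lemma follows. ∎

### B.2 Proof of Theorem 6

Consider distributions supported on $\mathcal S\times\{-1,1\}$. By Lemma 7 and $\gamma\le1/2$, every Boolean function on $\mathcal S$ has a counterpart in $\mathcal F(\mathcal A,T,p)$ whose ramp loss equals the 0-1 loss of that function. Conversely, the 0-1 loss of $\operatorname{sgn}\hat f$ is at most the ramp loss of $\hat f$, for any $\hat f$. Taking signs therefore turns a ramp-loss learner into an agnostic learner for all Boolean functions on $\mathcal S$, with the same $\epsilon$ and $\delta$. Theorem 21 completes the proof. ∎

## C Proof of upper bound

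### C.1 Proof of Lemma 11

Run both networks with the same noise variables, and let $h^{(t)},x^{(t)}$ describe the run of $\theta$. The two runs coincide unless
$$\phi_{\theta_i}(x^{(t-1)},u^{(t)})\ne\phi_{\theta_i'}(x^{(t-1)},u^{(t)})$$
for some $i\in[N]$ and $t\in[T]$. Given $h^{(t-1)}$, the vector $x^{(t-1)}$ has law $\nu_p(h^{(t-1)})$, so each of these events has probability at most $\eta$. The claim follows because $N\le w$ and the outputs lie in $[-1,1]$. ∎

### C.2 Proof of Theorem 16

Write $\mathcal X=\{-1,0,1\}^d$ and $n=|\mathcal U|$. By Lemma 18, the unit computes at most $(2\cdot3^dn+1)^{d+s+1}$ functions on $\mathcal X\times\mathcal U$. This proves the bound with the first term of the minimum, and settles the case $d=0$.

For the second term, let $d\ge1$ and $k=\lfloor\ln(1/\eta)/p\rfloor$. We construct a $2\eta$-cover, which suffices after halving $\eta$.

**Step 1: reducing the dimension.** Fix $(a,b)$ and let $\zeta\ge0$ be the smallest length of an $\eta$-heavy interval for $a$. The minimum is attained because $\mathcal X$ is finite. Let $G\subseteq[d]$ be maximal, and possibly empty, subject to
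$$\Big|\sum_{j\in G}e_ja_j\Big|>\zeta\qquad\text{for all nonzero }e\in\{-1,0,1\}^G.$$
Fix any $h$ and condition on the noise outside $G$. Two different noise patterns on $G$ give values of $a\cdot x$ that are more than $\zeta$ apart. Each pattern has probability at most $(1-p)^{|G|}$. As some interval of length $\zeta$ is $\eta$-heavy, we get $\eta<(1-p)^{|G|}$, and hence $|G|\le k$.

By maximality, every $a_i$ is within $\zeta$ of a combination of $(a_j)_{j\in G}$ with coefficients in $\{-1,0,1\}$. Thus
$$a=Aa_G+\zeta z,\qquad A\in\{-1,0,1\}^{d\times|G|},\quad z\in[-1,1]^d.$$
Round each coordinate of $z$ to the nearest multiple of $1/(2d)$ to obtain $z'$, and put $a'=Aa_G+\zeta z'$. Then $|a\cdot x-a'\cdot x|\le\zeta/4$ on $\mathcal X$.

If $\zeta=0$, then $a'=a$. Otherwise, for each $u$, the units $(a,b)$ and $(a',b)$ disagree only when $a\cdot x$ lies in a fixed interval of length $\zeta/2$, which is not $\eta$-heavy. In both cases,
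$$\Delta_{\mathcal U}\big((a,b),(a',b)\big)\le\eta.$$
The vector $a'$ lies in the span of $z'$ and the columns of $A$. This subspace has dimension at most $k+1$. After padding $A$ with zero columns, we see that there are at most $3^{dk}(4d+1)^d$ such subspaces.

**Step 2: fixing the order.** A vector $a'$ orders $\mathcal X$ by the values $a'\cdot x$, with ties allowed. The order is determined by the signs of the $9^d$ forms $a'\cdot(x-x')$. By Lemma 18, each of our subspaces gives at most $(2\cdot9^d+1)^{k+1}$ orders.

**Step 3: choosing landmarks.** Fix one of these orders. Scan its classes of tied points from the bottom and group them into blocks. Close the current block as soon as it has probability greater than $\eta$ under some $\nu_p(h)$. From the last class of each closed block, choose one point as a *landmark*. This construction depends only on the order.

For any vector inducing the order, the closed blocks span disjoint $\eta$-heavy intervals. By Corollary 15, the number of landmarks is at most
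$$L=2\big((2d+1)/\eta\big)^{2C_0/p}.$$
A *gap* is the set of points strictly between two consecutive landmarks, strictly below the first, or strictly above the last. By construction, each gap has probability at most $\eta$ under every $\nu_p(h)$.

**Step 4: locating the thresholds.** Group the pairs $(a',b)$ that induce the fixed order according to the signs of $a'\cdot x+b\cdot(u,1)$, over all landmarks $x$ and all $u\in\mathcal U$. By Lemma 18 there are at most $(2Ln+1)^{d+s+1}$ groups.

Take two pairs in one group and fix $u$. Both units are monotone with respect to the order, and they agree on every landmark. They can therefore disagree only inside a single gap, so their distance is at most $\eta$.

Choosing one representative from each group of each order gives a $2\eta$-cover. The logarithm of its size is at most
$$dk\ln3+d\ln(4d+1)+(k+1)\ln(2\cdot9^d+1)+(d+s+1)\ln(2Ln+1),$$
which is at most $C(d+s+1)\big(\frac1p\ln\frac{d+2}\eta+\ln(2n)\big)$. ∎

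### C.3 Proof of Theorem 17

Given $m$ sequences, let $\mathcal U$ be the set of their at most $mT$ input vectors. Apply Theorem 16 to each unit with $\eta=\alpha/(2wT)$. By Lemma 11, the product of these covers is an $\alpha$-cover of the network class on the given sequences. Summing the logarithms of their sizes, and using $d_i\le w$, gives the bound. ∎

### C.4 Proof of Theorem 8

Write $\mathcal F=\mathcal F(\mathcal A,T,p)$ and let $\alpha\in(0,1]$. If $m$ sequences are $\alpha$-shattered, then $N_\infty(\alpha/2,\mathcal F,m)\ge2^m$. Theorem 17 and the inequality $w\ln(2T)\le D$ give
$$m\le C_1D\ln(2/\alpha)+C_1w\ln m.$$
We have $C_1w\ln m\le m/2+C_1w\ln(2C_1w)$ and $w\ln(2C_1w)=O(D)$. Therefore
$$\operatorname{fat}_\alpha(\mathcal F)\le CD\ln(2/\alpha).$$
By Theorem 20, every empirical $L_2$ covering number of $\mathcal F$ at radius $\alpha$ has logarithm at most $CD\ln^2(2/\alpha)$. Dudley's entropy integral then bounds the Rademacher complexity on any $m$ sequences by
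$$C\sqrt{\frac Dm}\int_0^1\ln(2/\alpha)\,d\alpha=O\Big(\sqrt{\frac Dm}\Big).$$
The ramp loss is $(1/\gamma)$-Lipschitz and takes values in $[0,1]$. We apply the contraction lemma and the Rademacher generalization bound (Shalev-Shwartz and Ben-David, 2014, Chapters 26 and 27). With probability at least $1-\delta$, the empirical and expected losses of all $f\in\mathcal F$ differ by at most
$$C\Big(\frac1\gamma\sqrt{\frac Dm}+\sqrt{\frac{\ln(2/\delta)}m}\Big).$$
For the stated sample size this is at most $\epsilon/4$. An empirical minimizer to within $\epsilon/2$ then has excess loss at most $\epsilon$. ∎

## D Missing proofs from Section 6

### D.1 Proof of Lemma 13

Choose one sign vector for each element of $R(a)$, and let $X$ be uniform on the chosen vectors. Then $\ln|R(a)|=I(X;a\cdot X)$.

For $q\in(0,1]$, let $K_q\subseteq[d]$ contain each index independently with probability $q$, independently of $X$. Define
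$$P_q=\sum_{i\in K_q}a_iX_i,\qquad I_q=I(X;P_q),\qquad H_q=H(P_q\mid X).$$
We have $I_1=\ln|R(a)|$. Given $X$, the variable $2P_{1/2}-a\cdot X$ has the law of $S$, so $H_{1/2}=H(S)$. Also $I_q\to0$ as $q\to0$, because $P_q$ takes values in a fixed finite set and vanishes with probability at least $1-dq$.

**Three partial sums.** Let $q\le1/4$ and $\beta=q/(1-q)$. Independently give each index one of the colors $1,2,3$ with probability $q$ each, and leave it uncolored otherwise. Let $P,P',P''$ be the sums of $a_iX_i$ over the three colors. Jointly with $X$, each of them is distributed as $P_q$, and the sum of any two is distributed as $P_{2q}$.

We first show that these sums are nearly independent given $X$. Let $B$ be the indicator vector of color $3$. The other two colors can be generated as follows. Draw a set $J$ that contains each index independently with probability $2\beta$. Then give each $i\in J$ with $B_i=0$ the color $1$ or $2$ by a fair coin. For fixed $X$, the pair $(P,P')$ is now a function of $(J,B_J)$ and independent coins, while $P''$ is a function of $B$. Lemma 19(2) gives
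$$H(P''\mid P,P',X)\ge(1-2\beta)H_q.\tag{D.1}$$
The same argument with one other color gives
$$H(P'\mid P,X)\ge(1-\beta)H_q.\tag{D.2}$$
Since $H_{2q}\ge H(P+P'\mid P,X)=H(P'\mid P,X)$, inequality (D.2) implies $H_q/(1-q)\le H_{2q}/(1-2q)$. Iterating,
$$\frac{H_q}{1-q}\le2H(S)\qquad\text{for }q=\tfrac14,\tfrac18,\dots.\tag{D.3}$$

**The difference of two partial sums.** We have $P-P'=\sum_ia_iX_i\varepsilon_i$, where the $\varepsilon_i\in\{-1,0,1\}$ are independent, symmetric, and independent of $X$. Its conditional law is therefore the same for every value of $X$, and $H(P-P')=H(P-P'\mid X)$.

Apply Lemma 19(1), conditionally on $X$, with
$$Y_0=P-P',\qquad Y_1=(P+P'',P'+P''),\qquad Y_2=(P,P').$$
Together with (D.1), this yields
$$H(P-P')\le2H_{2q}-H(P''\mid P,P',X)\le2H_{2q}-(1-2\beta)H_q.\tag{D.4}$$

**Telescoping.** By data processing and the chain rule,
$$I_{2q}\le I(X;P,P')=I_q+H(P'\mid P)-H(P'\mid P,X).$$
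Now use $H(P'\mid P)\le H(P-P')$, followed by (D.2), (D.4) and (D.3):
$$I_{2q}-I_q\le2(H_{2q}-H_q)+3\beta H_q\le2(H_{2q}-H_q)+6qH(S).$$
Summing over $q=1/4,1/8,\dots$ gives $I_{1/2}\le2H_{1/2}+3H(S)=5H(S)$.

Finally, let $P=P_{1/2}$ and $P'=a\cdot X-P$. Then $P-P'$ has the law of $S$, and
$$I_1\le I(X;P,P')\le I_{1/2}+H(P'\mid P)\le5H(S)+H(P-P')=6H(S).\qquad∎$$

### D.2 Proof of Lemma 14

Let $Z_1,\dots,Z_d$ be independent integer random variables with $\Pr[Z_i=z]$ proportional to $e^{-z^2}$. Put $\mu(v)=\Pr[a\cdot Z=v]$. This is positive on the group $\Gamma=\{a\cdot z:z\in\mathbb Z^d\}$, on which we define
$$g(v)=\ln\frac{\mu(0)}{\mu(v)}.$$
Since $S$ takes values in $\Gamma$, Gibbs' inequality gives
$$H(S)\le\mathbb E\ln\frac1{\mu(S)}=\ln\frac1{\mu(0)}+\mathbb E\,g(S).\tag{D.5}$$

**Step 1: bounding $\mathbb E\,g(S)$ by $\sum_ig(a_i)$.** The inequality of Regev and Stephens-Davidowitz (2017) states, in our notation, that
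$$\mu(u)^2\mu(v)^2\le\mu(0)^2\,\mu(u+v)\,\mu(u-v)\qquad(u,v\in\Gamma).\tag{D.6}$$
We recall their short proof. Define a vector $\Psi(v)$, indexed by $e\in\{0,1\}^d$, by
$$\Psi(v)_e=\Big(\sum_{z\in\mathbb Z}\exp(-z^2)\Big)^{-d}\sum_{\substack{y\equiv e\ (\mathrm{mod}\ 2)\\ a\cdot y=v}}\exp(-\|y\|_2^2/2).$$
The map $(z,z')\mapsto(z+z',z-z')$ is a bijection from pairs of integer vectors onto pairs of integer vectors that are congruent modulo $2$. By the parallelogram law,
$$\mu(u)\mu(v)=\langle\Psi(u+v),\Psi(u-v)\rangle.$$
Taking $v=0$ shows that $\|\Psi(u)\|_2^2=\mu(u)\mu(0)$. The Cauchy–Schwarz inequality now gives (D.6).

In terms of $g$, inequality (D.6) reads $\frac12\big(g(u+v)+g(u-v)\big)\le g(u)+g(v)$. Averaging over one sign at a time, we obtain
$$\mathbb E\,g(S)\le\sum_{i=1}^dg(a_i).\tag{D.7}$$

**Step 2: bounding $\sum_ig(a_i)$.** Let $\psi(t)=\mathbb E\cos(2\pi Z_1t)$. By Poisson summation $\psi$ is positive, and since it is continuous and periodic it is bounded away from zero. Moreover, $1-\psi(t)=2\,\mathbb E\sin^2(\pi Z_1t)$ lies between $2\Pr[|Z_1|=1]\sin^2(\pi t)$ and $2\,\mathbb E[Z_1^2]\sin^2(\pi t)$. Set
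$$\varphi(t)=\prod_i\psi(a_it),\qquad W(t)=\sum_i\sin^2(\pi a_it).$$
It follows that there are constants $c_2>0$ and $C_2\ge1$ with
$$e^{-C_2W(t)}\le\varphi(t)\le e^{-c_2W(t)}.\tag{D.8}$$
Fourier inversion gives $\mu(v)=\int_0^1\varphi(t)\cos(2\pi vt)\,dt$. In particular $\mu(v)\le\mu(0)$, and $\chi=\varphi/\mu(0)$ is a probability density on $[0,1]$.

We also have $\mu(a_i)\ge\mu(0)/e$. Indeed, translating by the $i$-th unit vector and pairing $z$ with $-z$ gives
$$\sum_{a\cdot z=a_i}e^{-\|z\|_2^2}=e^{-1}\sum_{a\cdot z=0}e^{-\|z\|_2^2}\cosh(2z_i).$$
Since $\ln(1/x)\le2(1-x)$ on $[1/e,1]$, we conclude from (D.8) that
$$\sum_ig(a_i)\le2\sum_i\Big(1-\frac{\mu(a_i)}{\mu(0)}\Big)=4\int_0^1\chi W\le\frac4{c_2}\int_0^1\chi\ln\frac1\varphi\le\frac4{c_2}\ln\frac1{\mu(0)}.\tag{D.9}$$
The last step uses $\int_0^1\chi\ln\chi\ge0$, which holds for every density on $[0,1]$.

**Step 3: bounding $\mu(0)$.** For $x\sim\nu_p(h)$ we can write
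$$a\cdot x=a\cdot h-(1-\omega)\sum_ia_ih_iB_i,$$
where the $B_i$ are independent Bernoulli variables with mean $p$. Applying Fourier inversion to the last sum, and using $p\le1/2$, we get
$$\rho_p(a)\le\int_0^1\prod_i\big(1-4p(1-p)\sin^2(\pi a_it)\big)^{1/2}dt\le\int_0^1e^{-pW(t)}dt.$$
By (D.8) and Jensen's inequality,
$$\mu(0)\ge\int_0^1e^{-C_2W(t)}dt\ge\Big(\int_0^1e^{-pW(t)}dt\Big)^{C_2/p}\ge\rho_p(a)^{C_2/p}.$$
Combining this with (D.5), (D.7) and (D.9) gives
$$H(S)\le\Big(1+\frac4{c_2}\Big)\frac{C_2}p\ln\frac1{\rho_p(a)}.\qquad∎$$

### D.3 Proof of Corollary 15

The family is finite, since each member contains a value $a\cdot x$ with $x\in\{-1,0,1\}^d$. We may take the intervals to be bounded. Enlarge them slightly so that they have positive lengths and remain disjoint. Then rescale $a$ and the intervals so that the shortest has length $d$.

Round $a$ to a nearest integer vector $\bar a$, so that $|a\cdot x-\bar a\cdot x|\le d/2$ on $\{-1,0,1\}^d$. When $a\cdot x$ lies in the shortest interval, $\bar a\cdot x$ is one of at most $2d+1$ integers. Since this interval is $\eta$-heavy, $\rho_p(\bar a)\ge\eta/(2d+1)$.

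Every $x\in\{-1,0,1\}^d$ is the average of two sign vectors. By Theorem 12, the number of values of $\bar a\cdot x$ is therefore at most
$$|R(\bar a)|^2\le\big((2d+1)/\eta\big)^{2C_0/p}.$$
The closed intervals of length $d$ centered at these values contain every value of $a\cdot x$, so each member of the family meets one of them. On the other hand, an interval of length $d$ meets at most two disjoint closed intervals of length at least $d$. This proves the bound. ∎
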